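# A Kosterlitz–Thouless transition at the stability threshold of online least-squares SGD with smooth covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online least-squares Stochastic Gradient Descent (SGD) with a constant step size $\gamma$. The inputs are Gaussian, with covariance eigenvalues $\lambda_k\sim ck^{-\alpha}$ for some $\alpha\ge2$. Above a critical step size $\gamma_c$, single runs diverge exponentially. We prove that the rate of divergence is $\exp(-(\gamma-\gamma_c)^{-1/2+o(1)})$ as $\gamma\downarrow\gamma_c$. This essential singularity is of Kosterlitz–Thouless type, and its exponent is the same for all such covariances. As an application, when the inputs are reduced to their top $d$ principal components, the almost sure stability threshold is $\gamma_c+(\log d)^{-2+o(1)}$. We also obtain an exact limiting identity for the cumulative loss at $\gamma_c$. The proof renormalizes the algorithm in time and shows that its loss spikes merge according to an approximate Derrida–Retaux equation.

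## 1 Introduction

SGD is often run with nearly the largest step size that it tolerates. Its scaling limits usually describe a different regime. Balasubramanian, Ghosal and He (2023) consider least-squares SGD whose inputs are samples, at $d$ points, of a random function with smooth covariance. With step size $\gamma/d$ and $\gamma\to0$, they obtain infinite-dimensional ODE and SDE limits. The drift of these limits is dissipative, so they do not show how the algorithm loses stability.

We take their data model in the Gaussian case, work directly at $d=\infty$, and keep $\gamma$ fixed. The inputs $x_t$ lie in a Hilbert space $H$, the responses are $y_t=\langle x_t,\theta^*\rangle+\varepsilon_t$, and
$$\theta_t=\theta_{t-1}+\gamma\,(y_t-\langle x_t,\theta_{t-1}\rangle)\,x_t .$$
Two runs on the same data that initially differ by $v$ differ at time $t$ by $\Pi_tv$, where
$$M_t=I-\gamma x_tx_t^\top,\qquad \Pi_{t,s}=M_t\cdots M_{s+1},\qquad \Pi_t=\Pi_{t,0}.$$
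Without label noise, the error $\theta_t-\theta^*$ evolves in the same way. The growth rate of a single run is governed by the top Lyapunov exponent
$$\chi(\gamma)=\lim_{t\to\infty}t^{-1}\log\|\Pi_t\|=\inf_t t^{-1}\,\mathbb E\log\|\Pi_t\|\ \ge0 .$$
Our goal is to determine how $\chi$ becomes positive.

### 1.1 Preliminaries

We write $|\cdot|$ for Hilbert and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The input covariance is $\Lambda$. With $S=\Lambda^{1/2}$, the prediction error of an error vector $v$ is $|Sv|^2$. Constants $c,C>0$ may change from line to line. They may depend on $\Lambda$ and on fixed exponents, and are locally uniform in the parameters of the algorithm. Other dependence is shown by subscripts.

### 1.2 Assumptions

The following is in force throughout.

**Assumption 1.1.** The inputs are $x_t=Sz_t$, where the coordinates of the $z_t$ in an eigenbasis of $\Lambda$ are independent standard Gaussians. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ satisfy $k^\alpha\lambda_k\to c_\Lambda\in(0,\infty)$ for some $\alpha\ge2$.

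We set
$$p=\frac{2\alpha}{2\alpha-1}\in(1,4/3],\qquad Q=I-\gamma\Lambda,\qquad K(n)=|\Lambda Q^n|^2 .$$
If $\gamma\lambda_1<2$, comparison with an integral shows that $n^{2/p}K(n)$ has a positive finite limit, and that $|\Lambda^2Q^n|\le Cn^{-1-1/p}$. Informally, a spike of unit size leaves a trace of size $n^{-1/p}$ after $n$ steps.

### 1.3 Main results

**Theorem 1.2 (Rate of divergence).** There is $\gamma_c\in(0,2/\lambda_1)$ such that $\chi(\gamma)=0$ for $\gamma\le\gamma_c$ and $\chi(\gamma)>0$ for $\gamma>\gamma_c$. Fix $\nu>0$, and let $\gamma=\gamma_c(1+u)$ with $u>0$ sufficiently small. Then for every $v\ne0$, almost surely,
$$\exp(-u^{-1/2-\nu})\le\liminf_{t\to\infty}\frac1t\log|S\Pi_tv|\le\chi(\gamma)\le\exp(-u^{-1/2+\nu}).$$

**Theorem 1.3 (Identity at the critical point).** Let $\gamma=\gamma_c$ and $\theta_0=\theta^*$. Let the label noise be i.i.d. standard Gaussian and independent of the inputs. Put
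$$b=\gamma_c\lim_{n\to\infty}n^{1/p}\sqrt{K(n)},\qquad V_N=bN^{-1/p}\Big(\sum_{t\le N}(y_t-\langle x_t,\theta_{t-1}\rangle)^2\Big)^{1/2}.$$
Then, as $N\to\infty$,
$$\mathbb EV_N^p\to0\qquad\text{and}\qquad\mathbb E\big[V_N^p\log_+V_N^p\big]\to\tfrac12 .$$

**Remark 1.4.** The rate $\chi$ vanishes faster than every power of $\gamma-\gamma_c$. The expected loss does not detect this transition, since it already grows exponentially at $\gamma_c$ (Section 5, Step 2). That step is the only place where we use $\alpha\ge2$ rather than $\alpha>1$.

**Remark 1.5.** For $\gamma\le\gamma_c$ and $v$ in the range of $S$, we have $|S\Pi_tv|\to0$ almost surely. This follows from Lemma 5.1 and (5.1). Thus $\gamma_c$ separates convergence from divergence.

### 1.4 Related work

**Scaling limits and expected loss.** Balasubramanian et al. (2023) and Ben Arous, Gheissari and Jagannath (2022) derive effective dynamics with vanishing step sizes. At a fixed step size, the mean-square threshold for Gaussian inputs is explicit (Feuer and Weinstein, 1985; see also Valeyre, 2026). Velikanov, Kuznedelev and Yarotsky (2023) use a renewal equation to describe the expected loss for power-law spectra, including its rate of divergence.

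**Single runs and heavy tails.** In fixed dimension, random matrix products explain the heavy tails of SGD (Gürbüzbalaban, Şimşekli and Zhu, 2021; Damek and Mentemeier, 2024) and its almost sure stability (Chemnitz and Engel, 2024). Gess and Heydecker (2026) study large spikes. We know of no published result on the near-critical behavior of $\chi$ in infinite dimension.

**Disordered systems.** Tang and Chaté (2001) predicted an essential singularity for disordered depinning. Derrida and Retaux (2014) proposed a toy recursion for this problem and derived the equation $\partial_\ell\mu=\partial_y\mu+\mu*\mu$ from it. The recursion goes back to Collet, Eckmann, Glaser and Martin (1984), and Chen, Dagard, Derrida, Hu, Lifshits and Shi (2021) proved the exponent $1/2$ for it. That is the closest earlier theorem, and our use of first and third moments comes from this line of work. Lacoin (2025) proved that the localization transition of directed polymers is smooth.

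Our preliminary estimates adapt the rare-burst arguments of Junk (2022) and Junk and Lacoin (2024), and the finite-size criterion of Derrida, Giacomin, Lacoin and Toninelli (2009).

The toy recursion is exact, scalar and monotone, whereas SGD multiplies signed operators. The main work below is to derive an approximate recursion from the algorithm, and then to find the width of the critical window without differentiating its error terms.

## 2 Applications and examples

### 2.1 The threshold in dimension $d$

Let $\Pi_t^{(d)}$ be the product on $\mathbb R^d$ obtained by keeping the top $d$ principal components of the inputs.

**Theorem 2.1.** Fix $\nu>0$ and $\bar\gamma<\infty$. For all large $d$ the following hold.

1. If $0<\gamma\le\gamma_c+(\log d)^{-2-\nu}$, then $\|\Pi_t^{(d)}\|\to0$ exponentially, almost surely.
2. If $\gamma_c+(\log d)^{-2+\nu}\le\gamma\le\bar\gamma$, then for each $v\neq0$, $|\Pi_t^{(d)}v|\to\infty$ exponentially, almost surely.

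The covariance therefore converges at a polynomial rate in $d$, while the stability threshold converges only logarithmically.

### 2.2 Specific examples

The sinusoidal covariance $a_0+\sum_kb_k\cos2\pi k(x-y)$ of Balasubramanian et al. has eigenvalues $a_0$ and $b_k/2$, the latter twice each. For Gaussian inputs and positive coefficients with $b_k\sim ck^{-\alpha}$, $\alpha\ge2$, Assumption 1.1 holds. Their quartic example has $\alpha=4$ and $p=8/7$. Brownian inputs have $\alpha=2$ and $p=4/3$.

## 3 Proof overview

We add a parameter $h$ that changes the gradient noise and leaves the drift fixed. Put $g=\gamma e^h$ and redefine
$$M_t=Q+D_t,\qquad D_t=-g(x_tx_t^\top-\Lambda).$$
SGD is the case $h=0$. Let
$$Y_n=|S\Pi_nS|,\quad a_n(q)=\mathbb EY_n^q,\quad\mathcal A_N(q)=\sum_{n=0}^Na_n(q),\quad\phi(q)=\limsup_{N}\frac{\log\mathcal A_N(q)}N .$$
We append the arguments $(\gamma,h)$ when needed. The function $\phi$ is finite, convex and nonnegative, with $\phi(0)=0$. Hence it is continuous and nondecreasing. Fix $1<q_0<q_1<p$, and define
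$$\gamma_c=\sup\{\gamma:\phi(p;\gamma,0)=0\}.$$

At $\gamma=\gamma_c$, with standard Gaussian label noise, put
$$v_0=0,\qquad v_t=M_tv_{t-1}+g\varepsilon_tx_t,\qquad r_t=\varepsilon_t-\langle x_t,v_{t-1}\rangle .$$
Let $f_N(h)=bN^{-1/p}(r_t)_{t\le N}$ and $V_N=|f_N(h)|$. For a large constant $A_0$ and $0\le j\le4$, define
$$\operatorname{lg}v=\log(A_0+v^p),\qquad\Psi_j(v)=v^p(\operatorname{lg}v)^j,\qquad m_j(N,h)=\mathbb E\Psi_j(V_N).$$
The sequence $m_j$ is nondecreasing and log-convex in $j$.

The first step shows that large spikes are sparse at the critical point.

**Proposition 3.1.** We have $0<\gamma_c<2/\lambda_1$, and $\phi(p;\gamma,0)=0$ exactly for $\gamma\le\gamma_c$. At $(\gamma_c,0)$ we have $m_0(N)\to0$ and $m_1(N)\le C+C\log(1+m_2(N))$.

Sparse spikes merge in pairs. This gives the moment form of the Derrida–Retaux equation.

**Theorem 3.2 (Recursion).** For every small $\eta>0$ there are an integer $J$ and $\delta>0$ with the following property. Let $|h|\le\delta$ and $N_0\ge1/\delta$, and put $N_k=J^kN_0$, $L=\log J$ and $t_k=Lm_0(N_k)$. Suppose $m_0(N_k)\le\delta$, and write $m_j$, $m_j^+$ for the moments at $N_k$, $N_{k+1}$. Then $t_k\le\eta$,
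$$m_j^+\le(1+C_\eta t_k)m_j\qquad(0\le j\le4),\tag{3.1}$$
$$\Big|m_j^+-m_j-L\Big(\sum_{i=0}^j\tbinom jim_im_{j-i}-jm_{j-1}\Big)\Big|\le C\omega_k\Big(1+m_j+\frac{m_{j-1}}{m_0}\Big)\quad(1\le j\le4).\tag{3.2}$$
Here $\omega_k\ge0$, and $\sum\omega_k\le\eta(1+\sum t_k)$ over every interval of such indices $k$.

The Ornstein–Uhlenbeck semigroup then relates different values of $h$.

**Theorem 3.3 (Critical window).** Fix $\nu>0$. For all small $h>0$:

(a) there is $N\ge\exp(h^{-1/2+\nu})$ with $\mathcal A_N(p;\gamma_c,h)\le CN^{2-p}$;

(b) $\phi(q_1;\gamma_c,h)\ge\exp(-h^{-1/2-\nu})$.

Two further results return to the step size and to single runs.

**Proposition 3.4.** Let $q\in[q_0,2]$. Then $\phi(q;\gamma,0)$ is nondecreasing in $\gamma$. For small $u>0$,
$$\mathcal A_N(q;\gamma,cu)\le2\mathcal A_N(q;\gamma(1+u),0)\le4\mathcal A_{2N}(q;\gamma,Cu).$$

**Proposition 3.5.** There is $C$, locally uniform in $\gamma>0$, with the following property. If $N\ge C$ and $\phi(q_1;\gamma,0)\ge1/N$, then for $N^C\le d\le\infty$ and $v\ne0$,
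$$\liminf_t t^{-1}\log|S\Pi_t^{(d)}v|\ge N^{-C}\quad\text{almost surely}.$$

*Proof of Theorem 1.2.* At $h=0$, telescoping twice gives
$$\Pi_n=I-\gamma\sum_{t\le n}x_tx_t^\top+\gamma^2\sum_{s<t\le n}\langle x_t,\Pi_{t-1,s}x_s\rangle\,x_tx_s^\top .\tag{3.3}$$
Hence $\mathbb E\|\Pi_n\|^p\le Cn^{2p}\mathcal A_n(p)$, and so $\chi\le n^{-1}\log(Cn^{2p}\mathcal A_n(p))$. This gives $\chi=0$ for $\gamma\le\gamma_c$. With Theorem 3.3(a) and Proposition 3.4, it also gives the upper bound.

Theorem 3.3(b) and Propositions 3.4 and 3.5 give the lower bound. By monotonicity of $\phi(q_1)$, they also give $\chi>0$ for every $\gamma>\gamma_c$. ∎

## 4 Proofs for the basic estimates

### 4.1 Square functions

For deterministic operators $A,B$, Isserlis' formula gives
$$g^2|AS|^2|SB|^2\le\mathbb E|AD_tB|^2\le2g^2|AS|^2|SB|^2.\tag{4.1}$$
A Hilbert-valued Gaussian polynomial $X$ of degree at most two satisfies $\|X\|_4\le3\|X\|_2$. The Paley–Zygmund inequality therefore yields
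$$\mathbb P\big(|AM_tB|\ge\tfrac g2|AS|\,|SB|\big)\ge1/144.\tag{4.2}$$

Call $\Psi:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, $\Psi(0)=0$, $\Psi(\sqrt\cdot)$ is concave, and $\Psi(v)/v^{q_0}$ is nondecreasing. The powers $v^q$ with $q_0\le q\le2$ are admissible. So are $\Psi_0,\dots,\Psi_4$, once $A_0$ is large.

Write $X\preceq X'$ if $\mathbb E\Psi(|X|)\le C\,\mathbb E\Psi(|X'|)$ for all admissible $\Psi$. The class is invariant under dilations, so this relation survives multiplication by an independent factor.

**Lemma 4.1.** (a) Let $\Delta_t\ge0$ be adapted and $A_t$ predictable and nondecreasing, with deterministic initial values. If $\mathbb E\Delta_\tau\le\mathbb EA_\tau$ for all stopping times $\tau\le n$, then $\sqrt{\Delta_n}\preceq\sqrt{A_n}$.

(b) Let $X_t$ be a Hilbert-valued martingale with $X_0$ deterministic and increments $d_t$. Put $\sigma_t^2=\mathbb E_{t-1}|d_t|^2$ and $\mathsf s^2=|X_0|^2+\sum_{t\le n}\sigma_t^2$. Then $\max_{t\le n}|X_t|\preceq\mathsf s$. If $\mathbb E_{t-1}|d_t|^4\le C\sigma_t^4$, then also $\mathsf s\preceq X_n$.

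*Proof.* Part (a) is Lenglart's domination argument. Stopping just before $A_t$ exceeds $\lambda$ gives $\mathbb E(\Delta_n\wedge\lambda)\le2\mathbb E(A_n\wedge\lambda)$. The concave function $\psi=\Psi(\sqrt\cdot)$ is a mixture of the functions $x\wedge\lambda$ and $x$, so (a) follows. With Doob's inequality, this gives the first claim in (b).

For the second, put $[X]_t=|X_0|^2+\sum_{s\le t}|d_s|^2$. The Burkholder–Davis–Gundy and Doob inequalities for convex functions give $[X]_n^{1/2}\preceq X_n$. By Paley–Zygmund and concavity, the conditional mean increment of $\psi([X]_t)$ is at least a constant times that of $\psi([X]_t+\sum_{s\le t}\sigma_s^2)$. Sum over $t$. ∎

We use (b) in either direction of time, conditionally on independent variables. Our increments are Gaussian polynomials of degree at most two, possibly with an added term carrying an independent random sign. The fourth-moment condition therefore always holds.

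### 4.2 Gains of time blocks

Assume $\gamma\lambda_1<2$. Put $Y(s,t)=|S\Pi_{t-1,s}S|$ for $s<t$, and $Y(s,s)=1$. For the block $\{1,\dots,N\}$ define
$$R_t^2=\sum_{s\le t}Y(s,t)^2,\qquad\tilde R_s^2=\sum_{t\ge s}Y(s,t)^2,$$
$$U_N^2=N^{-2/p}\sum_{s\le t}Y(s,t)^2,\qquad G_N^2=\sum_{s\le t}\frac{Y(s,t)^2}{s^{1/p}(N+1-t)^{1/p}}.$$
Then $G_N\ge U_N\ge N^{1/2-1/p}$. Primes on these gains denote independent copies. Hölder's inequality and stationarity give
$$\mathcal A_{\lfloor N/3\rfloor}(p)\le CN^{2-p}\,\mathbb EU_N^p.\tag{4.3}$$

By Lemma 4.1(b), an end factor $x_t$, $x_s$ or $\varepsilon_sx_s$ in a weighted array of propagators can be replaced by $S$. For example, $(r_t)_t$ has squared square function $\sum_t(1+|Sv_{t-1}|^2)$, and $(Sv_{t-1})_t$ is in turn a backward martingale in the input time. Thus
$$V_N\preceq U_N\preceq V_N.\tag{4.4}$$

We also have forward and backward martingale expansions:
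$$\Pi_{t,s}-Q^{t-s}=\sum_{s<i\le t}Q^{t-i}D_i\Pi_{i-1,s}=\sum_{s<i\le t}\Pi_{t,i}D_iQ^{i-s-1}.$$
Apply Lemma 4.1(b) and (4.1) once with each expansion. For a cut at $m$ and nonnegative weights $w_s,w'_t$, this gives
$$\Big(\sum_{s\le m<t}w_sw_t'Y(s,t)^2\Big)^{1/2}\preceq\Big(\sum_{s\le s'\le m<t'\le t}w_sY(s,s')^2K(t'-s'-1)Y(t',t)^2w_t'\Big)^{1/2}.\tag{4.5}$$
In the same way,
$$A(\Pi_n-Q^n)B\preceq\Big(\sum_{1\le s\le t\le n}|AQ^{n-t}S|^2\,Y(s,t)^2\,|SQ^{s-1}B|^2\Big)^{1/2}.\tag{4.6}$$
Across the cut, the kernel has the product bound
$$K(t'-s'-1)\le C(m+1-s')^{-1/p}(t'-m)^{-1/p}.\tag{4.7}$$

**Lemma 4.2.** Let $(\Psi,\Psi_\circ)$ be $(\Psi_j,\Psi_0)$, or $(v^q,v^q)$ with $q\in[q_0,2]$. If $N\ge100$, $\mathbb E\Psi_\circ(U_N)\le A$ and $N\le n\le AN$, then $\mathbb E\Psi(G_n)\le C_A\,\mathbb E\Psi(U_N)$.

*Proof.* Since $U_n\le G_n$, it suffices by iteration to take $n\le1.1N$.

The pairs with $s>n/3$ lie in an interval of length at most $3N/4$, and only one of their two weights is singular. Average over the translates of this interval inside $\{1,\dots,N\}$. Since $1/p<1$, the averaged weight is at most $CN^{-2/p}$. By stationarity and concavity of $\Psi(\sqrt\cdot)$, this part of $G_n$ is $\preceq U_N$. The pairs with $t\le2n/3$ are handled in the same way.

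By (4.5) and (4.7), the remaining part is $\preceq G_mG'_{n-m}$ for each $m\in[n/3,2n/3]$. Averaging over both endpoints of the interval shows that the mean over $m$ of $\mathbb E\Psi(G_m)$ is at most $C\,\mathbb E\Psi(U_N)$. By Markov's inequality, some $m$ satisfies this bound for both lengths $m$, $n-m$ and both functions $\Psi$, $\Psi_\circ$. Conclude with
$$\Psi(vv')\le C\Psi(v)\Psi_\circ(v')+C\Psi_\circ(v)\Psi(v').\qquad∎$$

**Lemma 4.3.** Let $U,U'$ be the gains of the two halves of $\{1,\dots,2N\}$. For $q\in[q_0,2]$ and $A\ge0$,
$$\mathbb E[U_{2N}^q;\,U>A,\,U'>A]\ge c\,\mathbb E[U^q;\,U>2A]^2.$$
In particular, there is $C_*$ such that $\mathbb EU_N^q\ge C_*$ implies $\phi(q)\ge1/N$.

*Proof.* The entries crossing the cut form an operator $\mathsf O\mathsf C$. Here $\mathsf C$ is the row $(\Pi_{N,s}S)_{s\le N}$, and $\mathsf O$ is the column $(S\Pi_{t-1,N})_{N<t\le2N}$. Attach an independent sign, revealed at time $s$, to the $s$-th entry of $\mathsf C$. Given $\mathsf O$, the forward expansion makes $\mathsf O\mathsf C$ a martingale whose conditional variances are at least $c|\mathsf OQ^NS|^2R_t^2$.

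The first time $\tau$ at which $\sum_{t\le\tau}R_t^2>A^2N^{2/p}$ is predictable, and $\{\tau\le N\}=\{U>A\}$. Apply Lemma 4.1(b) to the increments from $\tau$ onward. This gives
$$\mathbb E\big[|\mathsf O\mathsf C|^q;U>A\mid\mathsf O\big]\ge c\,|\mathsf OQ^NS|^qN^{q/p}\,\mathbb E[U^q;U>2A].$$
Repeat the argument backward in the second half, and use $K(2N)\ge cN^{-2/p}$. For the last claim, take $A=0$, iterate, and use $\mathbb EU_n^q\le Cn\mathcal A_n(q)$. ∎

### 4.3 Comparison of the two parameters

For $\Psi=v^q$ with $q\in[q_0,2]$, or $\Psi=\Psi_1$, the Hessian of $F(a)=\Psi(|a|)$ is comparable to $\Psi''(|a|)I$. Put $\mathcal M(a)=\sqrt{\Psi(|a|)}\,a/|a|$. Integration gives the standard dimension-free estimate (see Diening and Ettwein, 2008)
$$F(a')-F(a)-\langle\nabla F(a),a'-a\rangle\asymp\Psi''(|a|+|a'|)\,|a-a'|^2\asymp|\mathcal M(a)-\mathcal M(a')|^2.\tag{4.8}$$

*Proof of Proposition 3.4.* Let $\tilde M=I-\gamma(1+u)\xi xx^\top$, where $\xi$ is an independent Bernoulli variable with mean $1/(1+u)$. This is SGD with step size $\gamma(1+u)$ and randomly skipped steps. Its moments $\tilde a_n$ are binomial averages of those of that SGD. Averaging over $\xi$ and applying Jensen's inequality gives
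$$a_n(q;\gamma,0)\le\tilde a_n,\tag{4.9}$$
which proves monotonicity.

Fix $A,B$, and put
$$a=AQB,\quad a'=-\gamma A\Lambda B,\quad X=-\gamma A(xx^\top-\Lambda)B,\quad\mathcal J=(|a|+\|X\|_2)^{q-2}\|X\|_2^2.$$
By (4.8) and Paley–Zygmund, $\mathbb E|a+sX|^q-|a|^q\asymp\mathcal J$ for $1\le s\le3$. Convexity in $s$ gives
$$\mathbb E|a+e^hX|^q-\mathbb E|a+X|^q\asymp h\mathcal J\qquad(0<h\le1/2).$$

Next, $A\tilde MB=a+X+((1+u)\xi-1)(X+a')$, and $|a'|\le\|X\|_2$. Thus
$$\mathbb E\big[(|a+X|+|X+a'|)^{q-2}|X+a'|^2\big]\asymp\mathcal J.$$
The lower bound is again Paley–Zygmund. For the upper bound, use $|a+X|+|X+a'|\ge|a|/2$ when $|a|\ge2\|X\|_2$, and bound by $\mathbb E|X+a'|^q$ otherwise. In (4.8), the event $\xi=0$ now contributes $\asymp u\mathcal J$, and $\xi=1$ contributes at most $Cu^q\mathcal J$. Hence
$$\mathbb E|A\tilde MB|^q-\mathbb E|a+X|^q\asymp u\mathcal J.$$

Replacing the factors of the product one at a time gives $a_n(q;\gamma,cu)\le\tilde a_n\le a_n(q;\gamma,Cu)$. Finally, sum over $n$. The number of unskipped steps spends mean time $1+u$ at each value, and it reaches $N$ by time $2N$ with probability at least $1/2$. ∎

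## 5 Proofs for the critical point

In this section $h=0$. Let $B_t$ be the row of operators $(\Pi_{t,s}S)_{1\le s\le t}$, so that $R_{t+1}^2=1+|SB_t|^2$.

**Lemma 5.1.** (a) If $\phi(q)=0$, then $\mathbb P(\sup_nY_n>2\rho/\gamma)\le144\rho^{-q}$ for all $\rho>0$.

(b) If $\phi(q)>0$, then for all $A>0$,
$$\mathbb P\Big(\sum_nY_n^q>A^q\Big)\le C\,\mathbb P\big(\sup_nY_n\ge A\big),$$
$$\mathbb P\Big(\sum_{t\le N}|SB_t|^q>A^q\Big)\le C\,\mathbb P\Big(\max_{t\le N+C\log(2+A)}|SB_t|\ge A\Big).$$

*Proof.* (a) Let $\pi=\mathbb P(\max_{n<m}Y_n>2\rho/\gamma)/144$. Condition on $M_2,\dots,M_m$ and apply (4.2) to $M_1$. For any $B$, the ratio $|S\Pi_tB|/|SB|$ reaches $\rho$ within $m$ steps with probability at least $\pi$. Repeating this $j$ times gives $(\pi\rho^q)^j\le C\mathcal A_{jm}(q)=e^{o(j)}$. Hence $\pi\le\rho^{-q}$.

(b) By continuity of $\phi$, some moment of order below $q$ is unbounded in $n$. Together with (4.2), this gives $q'<q$, $m$ and $\rho\ge2$ such that
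$$\mathbb P(|S\Pi_mB|\ge\rho|SB|)\ge\rho^{-q'}\quad\text{for all }B.$$
Let $\tau$ be the first time that $Y_n\ge A$. Let $I_j$ be the set of $n<\tau$ with $A\rho^{-j}\le Y_n<A\rho^{1-j}$. From such a time, $\tau\le n+jm$ has conditional probability at least $\rho^{-q'j}$. Therefore
$$\rho^{-q'j}\,\mathbb E|I_j|\le\sum_n\mathbb P(n<\tau\le n+jm)\le jm\,\mathbb P(\tau<\infty).$$
Summing over $j\ge1$ gives $\mathbb E\sum_{n<\tau}Y_n^q\le CA^q\,\mathbb P(\tau<\infty)$. Markov's inequality proves the first bound.

The same argument applies to $B_t$, because new entries only increase its norm. Since $|SB_t|\ge|\Lambda|$, only $j\le C\log(2+A)$ occur. ∎

*Proof of Proposition 3.1.*

**Step 1: the stable interval.** For small $\gamma$ we have $\mathbb EM_t^2\le I$, so $\gamma_c>0$. By Proposition 3.4, $\phi(p)=0$ for $\gamma<\gamma_c$. Conditioning on the first coordinates of the inputs gives, with $\xi$ standard Gaussian,
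$$a_n(q)\ge\lambda_1^q\big(\mathbb E|1-\gamma\lambda_1\xi^2|^q\big)^n\qquad(q\ge1).\tag{5.1}$$
So $\phi(p)>0$ when $\gamma\lambda_1\ge2$. The bound in Lemma 5.1(a) passes to the limit $\gamma\uparrow\gamma_c$. Thus $\phi(q;\gamma_c,0)=0$ for $q<p$, and by continuity for $q=p$. From now on $\gamma=\gamma_c$.

**Step 2: $\phi(2)>0$.** Let $p<q\le2$ and $N\ge100$. If $\mathbb EU_N^q\le1$, then (4.5), (4.7) and Lemma 4.2 give
$$\mathbb EU_{2N}^q\le2^{1-q/p}\,\mathbb EU_N^q+C(\mathbb EU_N^q)^2.$$
A sufficiently small value at one scale therefore forces $\phi(q)=0$. This condition is open in $\gamma$, so at $\gamma_c$,
$$\mathbb EU_N^q\ge c_q\qquad(N\ge100).\tag{5.2}$$
For $q=2$ this gives $\mathcal A_N(2)\ge cN^{1-1/\alpha}\ge c\sqrt N$. By Cauchy–Schwarz, $\sum_na_n(2)^2=\infty$.

We next show that $\phi(4)>0$. The operator $W_n=\mathbb E[\Pi_n^\top\Lambda\Pi_n]$ is diagonal, and $(W_{n+1})_{11}\ge\gamma^2\lambda_1a_n(2)$. For diagonal $W\ge0$, the quartic part of $\langle Mv,WMv\rangle$, as a polynomial in $z$, is $\gamma^2\langle z,Sv\rangle^2\langle z,SWSz\rangle$. Choose a unit vector $e$ whose squared inner products with $Sv/|Sv|$ and with the first eigenvector $e_1$ are at least $1/2$. Projecting onto the fourth Hermite polynomial of $\langle z,e\rangle$ gives
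$$\operatorname{Var}\langle Mv,WMv\rangle\ge\gamma^4\lambda_1^2W_{11}^2|Sv|^4.$$
Put $k_n=\mathbb E|S\Pi_ne_1|^4>0$. The martingale decomposition of the variance of $|S\Pi_ne_1|^2$ yields
$$k_n\ge c\sum_{s=1}^{n-1}a_{n-s-1}(2)^2\,k_{s-1}.$$
The coefficients have infinite sum, so $k_n$ grows exponentially. Hence $\phi(4)>0$, and $\phi(q)>0$ for some $q\in(2,4)$.

Suppose that $\phi(2)=0$. By Lemma 5.1, $(\sum_nY_n^q)^{1/q}\in L^{q'}$ for every $q'<2$. Hölder's inequality and subadditivity give
$$\|U_N\|_{q'}\le CN^{-1/p+1/q'+1/2-1/q}.$$
As $q'\uparrow2$, the exponent tends to $1/(2\alpha)-1/q<0$. This contradicts (5.2).

**Step 3: uniform integrability.** Put $\mu_N(A)=\mathbb E[U_N^p;U_N>A]$. Lemma 4.3 gives $\mu_N(0)\le C_*$. Separate the cases in which one half or both halves of a block have gain above $A$. This gives
$$\mu_{2N}(A/2)\ge(1-C_*A^{-p})\mu_N(A)+c\,\mu_N(2A)^2.$$
Apply this to $\mu_{2^jN}(4^{n-j}A_*)$, $0\le j\le n$, with $A_*$ a large constant. The product of the prefactors is at least $1/2$. After dividing them out, we obtain a bounded sequence with $s_{j+1}\ge s_j+cs_j^2$. Its reciprocals decrease by a fixed amount at each step, so $s_0\le C/n$. Thus
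$$\mu_N(A)\le C/\log(2+A).\tag{5.3}$$
By (4.4), $m_1\le C\int_0^\infty\min(1,s^{-1},m_2s^{-2})\,ds\le C+C\log(1+m_2)$.

**Step 4: convergence in probability.** By (4.4) and (5.3), it remains to prove that $U_N\to0$ in probability.

Suppose first that $\mathbb E\sup_nY_n^p<\infty$. By Step 2 and Lemma 5.1(b), $Z=(1+\sum_nY_n^2)^{1/2}$ lies in $L^p$. Then
$$\mathbb E(U_N^2\wedge1)\le N\,\mathbb E(N^{-2/p}Z^2\wedge1)\to0.$$

Otherwise, fix $s>0$ and let $\tau$ be the first time that $|SB_t|\ge sN^{1/p}$. Applying (4.2) at time $\tau+1$ gives
$$CN\ge\mathbb E\max_{t<4N}|SB_t|^p\ge cs^pN\,\mathbb P(\tau\le2N)\,\mathbb E\max_{n\le N}Y_n^p.$$
Hence $\mathbb P(\tau\le2N)\to0$. The second bound in Lemma 5.1(b), with $q=2$, finishes the proof. ∎

## 6 Proofs for the recursion

Here $\gamma=\gamma_c$, $|h|$ is small and $N$ is large. We first show that one block acts on a distant later block as label noise would. The variance of that noise is proportional to the cumulative loss of the first block.

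### 6.1 Interaction of two blocks

Within a block write $r=T\varepsilon$. Let $\mathbf 1_t$ be the coordinate vectors of $\mathbb R^N$, and put $O_tv=(\langle x_s,\Pi_{s-1,t}v\rangle)_{t<s\le N}$. The $t$-th column of $T$ is $T_t=\mathbf 1_t-gO_tSz_t$. Define
$$\mathsf f_s=z_sr_s+Sv_{s-1},\qquad\mathsf b_t(e)=\mathbf 1_t\langle z_t,e\rangle-gO_tS\big(z_t\langle z_t,e\rangle-e\big).$$
We only apply Hilbert–Schmidt operators to $\mathsf f_s$. The $\mathsf f_s$ are forward martingale differences, the $\mathsf b_t$ are backward martingale differences, and
$$v_N=g\sum_sQ^{N-s}S\mathsf f_s,\qquad O_tv=\sum_{s>t}\mathsf b_s(SQ^{s-t-1}v).\tag{6.1}$$
Suppose $\mathsf f$ and $\mathsf b$ come from independent blocks. For deterministic operators $\mathcal K_{ts}$, Lemma 4.1(b) gives
$$\sum_{s,t}\mathsf b_t(\mathcal K_{ts}\mathsf f_s)\preceq\Big(\sum_{s,t}R_s^2\,|\mathcal K_{ts}|^2\,\tilde R_t^2\Big)^{1/2}.\tag{6.2}$$

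**Lemma 6.1.** If $|\mathcal K|=1$ and $\|\mathcal K\|=\varrho$, then
$$N^{-1/p}\Big(\Big|\mathcal K\sum_s\mathsf f_s\Big|-|r|\Big)\preceq\sqrt\varrho\,U_N.$$

*Proof.* Put $d_s=\mathcal K\mathsf f_s$, $X_t=\sum_{s\le t}d_s$ and $\sigma_s^2=1+|Sv_{s-1}|^2$. Since $\operatorname{Var}|\mathcal Kz_s|^2\le2\varrho^2$,
$$\mathbb E_{s-1}\big||d_s|^2-r_s^2\big|\le C\varrho\sigma_s^2,\qquad\mathbb E_{s-1}\langle X_{s-1},d_s\rangle^2\le C\varrho^2|X_{s-1}|^2\sigma_s^2.$$
Expand $|X_t|^2$, and use Lemma 4.1(a) with $\psi(x)=\sqrt x$ (its proof needs only concavity), Cauchy–Schwarz and Doob's inequality. For every stopping time $\tau\le N$ this gives
$$\mathbb E\Big||X_\tau|^2-\sum_{s\le\tau}r_s^2\Big|\le C\varrho\,\mathbb E\sum_{s\le\tau}\sigma_s^2.$$
Apply Lemma 4.1(a) again, together with $|a-a'|\le|a^2-a'^2|^{1/2}$ for $a,a'\ge0$. ∎

Let $P$ project onto the eigenvectors with $\lambda_k\le1/N$.

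**Lemma 6.2.** Let $e$ be a unit vector in the range of $P$, and put $\xi_t=\langle z_t,e\rangle$. Let $T'$ be built from $z_t'=z_t+(\xi_t'-\xi_t)e$, where $\xi'$ is an independent copy of $\xi$. Then $T'\xi$ has the law of $r$, and
$$N^{-1/p}\Big(\sum_t\mathsf b_t(e)-T'\xi\Big)\preceq U_NU_N'.$$

*Proof.* The first claim holds because $z'$ and $\xi$ are independent. For the second,
$$\mathsf b_t(e)-T_t'\xi_t=-g(O_t-O_t')Sz_t'\xi_t-gO_tSe\,(\xi_t^2-\xi_t\xi_t'-1).$$
These are backward martingale differences. It therefore suffices to bound the arrays $(O_tSe)_t$ and $F-F'$, where $F=(O_tS)_{t\ge1}$.

With $B_t$ as in Section 5, put
$$\beta_s=N^{-1/2}\max_{t\le s}|PB_t|,\qquad\tilde\beta_s=N^{-1/2}\max_{t\ge s}|O_tP|.$$
On the range of $P$, the operators $Q^{\pm t}$ with $t\le N$ are uniformly bounded. After attaching random signs to its entries, $Q^{-t}PB_t$ is a martingale. By (6.1), $O_tQ^tP$ is a backward martingale. Since $|PS|^2\le CN^{1-2/p}$, Lemma 4.1(b) gives $\beta_N\preceq U_N$ and $\tilde\beta_0\preceq U_N$.

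We have $|Se|\le N^{-1/2}$, so $|O_tSe|\le\tilde\beta_t$. The first array, multiplied by $N^{-1/p}$, thus has norm at most $N^{1/2-1/p}\tilde\beta_0\preceq U_NU_N'$.

For the second array we use the Maurey–Pisier inequality (Pisier, 1986). For convex $\Phi$ it states that
$$\mathbb E\Phi(F(\xi)-F(\xi'))\le\mathbb E\Phi\big(\tfrac\pi2\nabla F(\xi)\cdot\xi'\big).$$
It gives $F-F'\preceq(\sum_s|\partial_{\xi_s}F|^2)^{1/2}$. Direct differentiation gives
$$\partial_{\xi_s}O_{s-1}v=T_s\langle Se,v\rangle-gO_sSe\,\langle x_s,v\rangle,$$
and hence
$$|\partial_{\xi_s}F|\le\beta_{s-1}|T_s|+g\tilde\beta_s|B_{s-1}^\top x_s|.$$

For $i\in\mathbb Z$, let $\tau_i$ be the first $s$ with $\beta_{s-1}>2^i$. Then
$$\sum_s\beta_{s-1}^2|T_s|^2\le\sum_i4^{i+1}\mathbb 1_{\{\tau_i\le N\}}\sum_{s\ge\tau_i}|T_s|^2.$$
Given the inputs before $\tau_i$, the inner sum is stochastically dominated by an independent copy of $|T|^2$. Use subadditivity of $\Psi(\sqrt\cdot)$ and sum the geometric series in $i$. This term, multiplied by $N^{-1/p}$, contributes $\preceq\beta_NU_N'\preceq U_NU_N'$. The other term is treated in the same way with time reversed. ∎

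Now take consecutive blocks of length $N$. For $i\le i'$, let $X_{ii'}$ be $bN^{-1/p}$ times the part of the residual vector in block $i'$ caused by the label noise in block $i$. The variables $V^i=|X_{ii}|$ are independent copies of $V_N$.

**Lemma 6.3.** Suppose $|h|$, $1/N$ and $m_0=m_0(N,h)$ are at most $\delta$. For $l=i'-i\ge1$ there is a variable $V^{ii'}$, depending on these two blocks and on extra independent randomness, with the following properties. Given all blocks other than $i'$, it has the law of $V_N$. Moreover, for $0\le j\le4$,
$$\mathbb E\Psi_j\Big(\big||X_{ii'}|-l^{-1/p}V^iV^{ii'}\big|\Big)\le\big(Cl^{-1-p}+o(1)\big)m_0m_j,$$
where $o(1)\to0$ as $\delta\to0$ with $l$ fixed.

*Proof.* By (4.4) and Lemma 4.2, a product of two independent gains at scale $N$ has $\Psi_j$-moment at most $Cm_0m_j$. A product of three, at scales between $N$ and $lN$, has moment at most $C_lm_0^2m_j$. We also use $\Psi_j(sv)\le s^p\Psi_j(v)$ for $s\le1$.

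For $l=1$, (6.1), (6.2) and (4.7) give $X_{ii'}\preceq G_NG_N'$, and we take $V^{ii'}=V^{i'}$.

Let $l\ge2$. Replace the propagator between the two blocks by $Q^{(l-1)N}$. By (4.6), (6.1) and (4.7), the error is $\preceq G_NG'_{(l-1)N}G_N''$. What remains is
$$-gbN^{-1/p}\sum_{s,t}\mathsf b_t(\Lambda Q^{lN+t-s-1}\mathsf f_s).$$
Each kernel here differs from $\mathcal K=P\Lambda Q^{lN}$ by at most $Cl^{-1}(lN)^{-1/p}$, by the bound on $|\Lambda^2Q^n|$. By (6.2), replacing all of them by $\mathcal K$ has error $\preceq l^{-1-1/p}U_NU_N'$.

Put $X=\mathcal K\sum_s\mathsf f_s$. Conditionally on block $i$, apply Lemma 6.2 to $e=X/|X|$, and set $V^{ii'}=bN^{-1/p}|T'\xi|$. The resulting error is again bounded by a product of three gains, and the main term has norm $g|X|V^{ii'}$.

Since $\|\mathcal K\|/|\mathcal K|\le C_lN^{1/p-1}\to0$, Lemma 6.1 lets us replace $|X|$ by $|\mathcal K||r|$. Finally,
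$$g|\mathcal K|N^{1/p}/b=l^{-1/p}\big(1+O(1/l)+o(1)\big).\qquad∎$$

### 6.2 Proof of Theorem 3.2

We choose $J$ large, then a level $A$ large, and then $\delta$ small. Split $JN$ steps into $J$ blocks.

Multiplying the label noise in each block by an independent sign preserves its law and all the norms $|X_{ii'}|$. Average over these signs. Convexity of $\Psi$ gives a lower bound, and concavity of $\Psi(\sqrt\cdot)$ gives an upper bound:
$$\mathbb E\max_{i\le i'}\Psi(J^{-1/p}|X_{ii'}|)\le\mathbb E\Psi(V_{JN})\le\sum_{i\le i'}\mathbb E\Psi(J^{-1/p}|X_{ii'}|).\tag{6.3}$$
The upper bound and Lemma 6.3 prove (3.1).

**Replacing the pair terms.** We have
$$|\Psi_j(v')-\Psi_j(v)|\le\eta\Psi_j(v)+C_\eta\Psi_j(|v-v'|).$$
So replacing every $|X_{ii'}|$ with $i<i'$ by $l^{-1/p}V^iV^{ii'}$ changes either side of (6.3) by at most $(C\eta L+C_\eta')m_0m_j$. The constant $C_\eta'$ does not depend on $J$, because $\sum l^{-1-p}<\infty$. Choose $J$ so that $C_\eta'\le\eta L$.

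**Comparing the maximum with the sum.** Put $\underline m=\mathbb E[V_N^p;V_N\le A]$. Associate with the diagonal term $i$ the event $\{V^i>A\}$, and with the pair $i<i'$ the event $\{V^i>A,\,V^{ii'}>A\}$. Restricting each term to its event costs at most $C_{J,A}\,\underline m(1+m_j)$ in total.

Now make the events disjoint. Remove all other events from each diagonal event, and all other pair events from each pair event. Every removed event involves a further block. Given the variables in the term under consideration, the removed events therefore have total probability at most $J^2A^{-p}m_0\le\eta m_0$.

It follows that, with $V,V'$ independent copies of $V_N$,
$$m_j^+=J\,\mathbb E[\Psi_j(J^{-1/p}V);V>A]+\sum_{l<J}(J-l)\,\mathbb E[\Psi_j((Jl)^{-1/p}VV');V,V'>A]+\mathcal E,$$
where $|\mathcal E|\le C\eta Lm_0m_j+C_{J,A}\,\underline m(1+m_j)$.

For $A$ large and $V,V'>A$,
$$\operatorname{lg}^j(J^{-1/p}V)=\operatorname{lg}^jV-(1+O(\eta))\,jL\operatorname{lg}^{j-1}V,$$
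$$\operatorname{lg}((Jl)^{-1/p}VV')=(1+O(\eta))(\operatorname{lg}V+\operatorname{lg}V').$$
Also $\sum_{l<J}(J-l)/(Jl)=L+O(1)$. Removing the restrictions $V,V'>A$ gives (3.2), with
$$\omega_k=\eta t_k/2+C_{J,A}\,\underline m(N_k).$$

**Summing the errors.** Put
$$\mu=\mathbb E\min(A^{p-2}V^2,V^p),\qquad\mu'=A^{p-2}\,\mathbb E[V^2;V\le A].$$
Then $\mu\le m_0\le\mu+\underline m$ and $\underline m\le C_A\mu'^{p/2}$. The upper bound in (6.3) needs only concavity, so it applies to this test function. We may assume $J^{1-2/p}\le1/2$. Since $p>1$, for small $\delta$ we get
$$\mu^+\le\mu-\mu'/2+C_Jm_0^2\le\mu-\mu'/4+C_J\mu^2.$$
Let $\sigma=2/p-1\in(0,1)$. Concavity of $x^{1-\sigma}$ and telescoping give
$$\sum\mu'\mu^{-\sigma}\le C_J\delta^{1-\sigma}\Big(1+\sum\mu\Big).$$
Since $\mu'^{p/2}=(\mu'\mu^{-\sigma})^{p/2}\mu^{1-p/2}$, Hölder's inequality yields $\sum\underline m\le C_{J,A}\delta^{p-1}(1+\sum m_0)$. Taking $\delta$ small completes the proof. ∎

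## 7 Proofs for the critical window

### 7.1 Dependence on $h$

Expand $f_N(h)$ in powers of $g$. The coefficient of $g^n$ lies in the Wiener chaos of order $2n$ in the inputs. Therefore
$$f_N(h-u)=\mathsf P_uf_N(h)\qquad(u\ge0),$$
where $\mathsf P_u=e^{-u\mathcal L}$ is the Ornstein–Uhlenbeck semigroup in the inputs, run at half speed. By Jensen's inequality, each $m_j(N,h)$ is nondecreasing in $h$.

A symmetric Markov semigroup extends to a bounded analytic semigroup on $L^q$ for $1<q<\infty$, with sector and bound depending only on $q$ (Stein, 1970). The bounds extend to Hilbert-valued functions. By Marcinkiewicz interpolation between $L^{q_0}$ and $L^2$, they also extend to the Orlicz space $L^{\Psi_1}$. On all these spaces,
$$\|\mathcal L^n\mathsf P_u\|\le C_nu^{-n}.\tag{7.1}$$

**Lemma 7.1.** Fix $N$, and let $h,u>0$ and $R\ge2$.

(a) If $m_1(h)\le1$, then $m_1(h/R)-m_1(0)\le C/R$ and $m_0(h/2)\le Cm_0(0)^c$.

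(b) $m_1(0)-m_1(-u/R)\ge cR^{-1}\big(m_1(0)-m_1(-u)\big)$.

*Proof.* (a) By (7.1), $\|f(h/R)-f(0)\|_{\Psi_1}\le C/R$. The convex functional $\mathbb E\Psi_1(|\cdot|)$ is bounded on the ball of radius two, so it is Lipschitz on the unit ball. This proves the first bound.

The map $\varsigma\mapsto\mathsf P_{\varsigma h}f(h)\in L^p$ is bounded and analytic in a fixed sector. On $[1,\infty)$ its norm is at most $m_0(0)^{1/p}$. The two-constants theorem at $\varsigma=1/2$ proves the second bound.

(b) Let $f=f(0)$. Write $\mathsf P_uf$ as the conditional expectation of $f$ given the label noise and a correlated copy of the inputs. With $a'=f$, this conditional expectation minimizes the mean of the left side of (4.8) among all $a$ measurable with respect to those variables. Since $\mathcal M$ is a bijection, (4.8) gives
$$m_1(0)-m_1(-u)\asymp\inf_a\mathbb E|\mathcal M(f)-\mathcal M(a)|^2=\|\mathcal M(f)\|_2^2-\|\mathsf P_u\mathcal M(f)\|_2^2.$$
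By the spectral theorem, the last expression is concave in $u$ and vanishes at $0$. ∎

### 7.2 The renormalization flow

In the setting of Theorem 3.2, put $\zeta_k(h)=2m_1(N_k,h)-1$ and $\tau_k=\sum_{i<k}t_i$. The case $j=1$ of (3.2) reads
$$\zeta_{k+1}=(1+2t_k+O(\omega_k))\,\zeta_k+O(\omega_k).$$
If $m_0\le\delta$ at the indices $i,\dots,k-1$, the summed bound on $\omega$ gives
$$\zeta_k=\mathcal D_{ik}\big(\zeta_i+O(\eta)\big),\qquad\log\mathcal D_{ik}=(2+O(\eta))(\tau_k-\tau_i)+O(\eta).\tag{7.2}$$

**Lemma 7.2.** If $N_0$ is large enough, then $|\zeta_k(0)|\le C\eta$ for all $k\ge0$.

*Proof.* By Proposition 3.1, $\sup_km_0(N_k,0)$ is arbitrarily small when $N_0$ is large. Let $C$ be large compared with the constant in (7.2).

Suppose $\zeta_i(0)>C\eta$. Then $m_1(N_k)\ge c\eta e^{\tau_k-\tau_i}$, while (3.1) gives $\log m_2(N_k)\le\log m_2(N_0)+C_\eta\tau_k$. Since $m_0\ge m_1^2/m_2$, the sequence $\tau_k$ cannot stay bounded. This contradicts the bound $m_1\le C+C\log(1+m_2)$.

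Suppose $\zeta_i(0)<-C\eta$. The same then holds for some small $h>0$, with $m_0(N_i,h)\le2m_0(N_i,0)$. Since $\zeta_k\ge-1$, (7.2) gives $\tau_k-\tau_i\le C_\eta$ as long as $m_0\le\delta$. By (3.1), $m_0$ therefore never reaches $\delta$. By (4.3), $\phi(p;\gamma_c,h)=0$. Proposition 3.4 now contradicts the definition of $\gamma_c$. ∎

*Proof of Theorem 1.3.* Proposition 3.1 gives $m_0(N,0)\to0$. Lemma 7.2, with $k=0$ and $\eta$ arbitrary, gives $m_1(N,0)\to1/2$. The function $\operatorname{lg}v-\log_+v^p$ is bounded. ∎

Fix a small $\nu\ge\eta$. Say that $h$ is *near-critical before $k$* if $m_0(N_i,h)\le\delta$ and $|\zeta_i(h)|\le\nu$ for all $i<k$.

**Lemma 7.3.** There is $k_1$, depending on $J$ and $N_0$ but not on $h$, with the following property. If $h$ is near-critical before $k$ and $k_1\le i\le k$, then
$$m_3(N_k)\asymp(Lk)^2,\qquad c(k/i)^{2-C_1\nu}\le\mathcal D_{ik}\le C(k/i)^{2+C_1\nu}.$$
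The constants $c,C,C_1>0$ do not depend on $\nu,\eta,J,N_0$.

*Proof.* Put $w=\sqrt{m_3}$ and $\rho=m_4/m_3$. We have $m_1\in[1/4,1]$, so log-convexity gives
$$m_{j-1}\le4m_0m_j,\qquad m_2^2\le m_3,\qquad L\le Ct_iw_i,\qquad w\le\rho.$$
For $j=3$ and $j=4$, the brackets in (3.2) equal $2m_0m_3+3\zeta m_2$ and $2m_0m_4+4\zeta m_3+6m_2^2$. Hence
$$w_{i+1}=w_i\big(1+t_i+O(\nu t_i+\omega_i)\big),\qquad\rho_{i+1}\le\rho_i\big(1+C(\nu t_i+\omega_i)\big)+CL.\tag{7.3}$$

The first relation gives
$$\log(w_k/w_i)=(1+O(\nu))(\tau_k-\tau_i)+O(\nu).\tag{7.4}$$
Group the indices into unit intervals of $\tau$. Then (7.4) yields $\sum_{i<k}t_iw_i\le Cw_k$ and $\sum_{i<k}\omega_iw_i\le C\nu w_k$. In particular, $Lk\le Cw_k$.

The second relation in (7.3), with $L\le Ct_iw_i$, gives
$$\rho_k\le C\rho_0e^{C\nu\tau_k}+C\sum_{i<k}t_iw_ie^{C\nu(\tau_k-\tau_i)}\le C\rho_0\sqrt{w_k}+Cw_k.$$
So $\rho_k\le Cw_k$ from some index $k_0$ onward. Summing the second relation from $k_0$ now gives
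$$w_k\le\rho_k\le\rho_{k_0}+CLk+C\nu w_k.$$
By continuity, $\rho_0$ and $\rho_{k_0}$ are bounded uniformly in $h$. Thus $w_k\asymp Lk$ for $k\ge k_1$. Insert this into (7.4) and (7.2). ∎

### 7.3 Proof of Theorem 3.3

Fix a small $\nu$. Choose, in this order, a large integer $R$, then $\eta=R^{-3}$, then $J$ and $\delta$ from Theorem 3.2, and then a large $N_0$. By Lemma 7.2, $h=0$ is near-critical before every $k$. We obtain the exponents $1/2+O(\nu)$, which suffices.

**Part (a).** By continuity, some $h_1\in(0,\delta)$ is near-critical before $k_1+1$. Put
$$k_{n+1}=Rk_n,\qquad h_{n+1}=R^{-2-2C_1\nu}h_n.$$
We claim that $h_n$ is near-critical before $k_n+1$ for every $n$. Assume this for $n$. By monotonicity, $h_{n+1}$ is also near-critical before $k_n+1$. Lemmas 7.1(a) and 7.2 give
$$|\zeta_{k_n}(h_{n+1})|\le CR^{-2-2C_1\nu},\qquad m_0(N_{k_n},h_{n+1})\le Cm_0(N_{k_n},0)^c.$$
Now argue by induction on $k\in(k_n,k_{n+1}]$. By (7.2) and Lemma 7.3,
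$$|\zeta_k(h_{n+1})|\le CR^{-C_1\nu}\le\nu,\qquad\tau_k-\tau_{k_n}\le C\log R.$$
By (3.1), $m_0$ grows by a factor that depends only on $R$. It stays below $\delta$ because $N_0$ is large. This proves the claim.

For small $h$, take the last $n$ with $h_n\ge h$, and let $N=N_{k_n}$. Then $m_0(N,h)\le\delta$ and $\log N\ge c_\nu h^{-1/(2+2C_1\nu)}$. Apply (4.3) and (4.4).

**Part (b), Step 1: leaving the window from below.** For $u>0$, let $k(u)$ be the first $k$ with $\zeta_k(-u)<-\nu$. Gaussian hypercontractivity, applied to the inputs and the label noise together, gives $\|f_N(-u)\|_q\le C\|f_N(0)\|_p\to0$ for some $q>p$. So $k(u)$ is finite. It is nonincreasing in $u$, and at least $k_1$ for small $u$. By monotonicity, $-u$ is near-critical before $k(u)$.

Put $i=k(u)$ and $u'=R^{-2+2C_1\nu}u$. Lemmas 7.1(b) and 7.2 give
$$\zeta_i(-u')\le-c\nu R^{-2+2C_1\nu}.$$
If $k(u')>Ri$, then (7.2) and Lemma 7.3 give $\zeta_{Ri}(-u')\le-c\nu R^{C_1\nu}<-1$, which is impossible. Thus $k(u')\le Rk(u)$.

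Consequently, for small $u$, the scale $N=N_{k(u)}$ satisfies
$$\log N\le C_\nu u^{-1/(2-2C_1\nu)},\qquad m_1(N,0)-m_1(N,-u)\ge\nu/4,\qquad m_3(N,0)\le C\log^2N.\tag{7.5}$$

**Step 2: amplification.** Write $f=f_N$. Choose $\Theta=C_\nu\log N$ so that $m_3(N,0)/\Theta^2\le\nu/8$. Define the norm
$$\|F\|_*=\inf\big\{\|F_1\|_{\Psi_1}+e^\Theta\|F_2\|_{q_0}:F=F_1+F_2\big\}.$$
In this norm, $\mathsf P_u$ is a contraction, (7.1) holds, and $\|f(0)\|_*\le1$.

Put $\varphi=\Psi_1'(|f(0)|)\,\mathbb 1\{\operatorname{lg}|f(0)|\le\Theta\}$. By (7.5) and convexity, $\mathbb E[\varphi\,|f(0)-f(-u)|]\ge\nu/8$. We have $\varphi\le Ce^\Theta$ and $\Psi_1'(v)v'\le2\Psi_1(v)+2\Psi_1(v')$, so $\mathbb E[\varphi|F|]\le C\|F\|_*$ for every $F$. Hence
$$c\nu\le\|f(0)-f(-u)\|_*\le u\,\|\mathcal Lf(0)\|_*.$$

The generator of a contraction semigroup satisfies $\|\mathcal LF\|^2\le4\|F\|\,\|\mathcal L^2F\|$ (Kallman and Rota, 1970). Iterating this inequality and using (7.1), we get for every $n$ and $h>0$
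$$\|\mathcal Lf(0)\|_*\le C_n\|\mathcal L^n\mathsf P_hf(h)\|_*^{1/n}\le C_nh^{-1}\|f(h)\|_*^{1/n}.$$
Take $h=u^{1-\nu}$ and $n>5/\nu$. Then $\|f(h)\|_*\ge u^{-5}$ for small $u$.

**Step 3: lowering the moment.** Write $V=|f(h)|$, and split at $V^p=e^{\Omega\Theta}$, where $\Omega$ is a large constant.

If $e^\Theta\|V\mathbb 1\{V^p>e^{\Omega\Theta}\}\|_{q_0}\ge1$, then
$$\mathbb EV^{q_1}\ge e^{\Omega\Theta(q_1-q_0)/p-q_0\Theta}\ge e^\Theta.$$

Otherwise $\mathbb E[\Psi_1(V);V^p\le e^{\Omega\Theta}]\ge u^{-4}$. Since $\Theta\le1/u$, there is an integer $0\le s\le\Omega\Theta$ such that $\pi=\mathbb P(V^p\ge e^s)\ge e^{-s}/u$. Apply the lower bound in (6.3), which requires no smallness, with $J'=\lceil1/\pi\rceil$ blocks. It gives
$$\mathbb EV_{J'N}^{q_1}\ge\tfrac12(e^s/J')^{q_1/p}\ge cu^{-q_1/p}.$$

In both cases, $\mathbb EU_{N'}^{q_1}\ge C_*$ for some $N'\le N^{C_\nu}$ when $u$ is small. Lemma 4.3 gives $\phi(q_1;\gamma_c,h)\ge N^{-C_\nu}$, and (7.5) finishes the proof. ∎

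## 8 Proofs for single runs and for Section 2

In this section $h=0$ and there is no label noise. Write $\rho_t=|S\Pi_t^{(d)}v|/|Sv|$. We first show that the slow modes keep $\rho_t$ from falling far below $t^{-1/p}$.

**Lemma 8.1.** For large $n$, $n\le d\le\infty$ and $0\le t\le n$, we have $\mathbb E\rho_t^{-1/2}\le Cn^{1/(2p)}$, uniformly in $v\neq0$.

*Proof.* Let $\mathcal I=\{k:1/(2n)\le\lambda_k\le1/n\}$, so that $|\mathcal I|\asymp n^{1/\alpha}$. Associate with an error vector $v$ the vector $w=(\lambda_k^{-1/2}v_k)_{k\in\mathcal I}$. Then $|Sv|\ge|w|/(2n)$.

Decompose $z$ along $e=Sv/|Sv|$. One step maps $w$ to
$$\big((1-\gamma\lambda_k\xi^2)w_k\big)_{k\in\mathcal I}-\gamma|Sv|\,\xi Z,$$
where $\xi\sim N(0,1)$ and $Z\sim N(0,I-e_{\mathcal I}e_{\mathcal I}^\top)$ are independent.

The vector $Z$ is a sum of two independent isotropic Gaussians, one on a hyperplane and one on the whole space. The function $|w|^{-1/2}$ is superharmonic on affine subspaces of dimension at least three. So each step multiplies $\mathbb E|w|^{-1/2}$ by at most
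$$\mathbb E\max_{k\in\mathcal I}|1-\gamma\lambda_k\xi^2|^{-1/2}\le1+C/n.$$
The event $\gamma\xi^2>n/2$ contributes an exponentially small amount here, by Hölder's inequality and $\sup_{s\ge0}\mathbb E|1-s\xi^2|^{-3/4}<\infty$.

At the first step, project onto a hyperplane orthogonal to $e_{\mathcal I}$. Anderson's inequality gives $\mathbb E|w|^{-1/2}\le C(|Sv|\,|\mathcal I|^{1/2})^{-1/2}$ after that step. Combine these bounds, using $1-1/(2\alpha)=1/p$. ∎

*Proof of Proposition 3.5.* Fix $q_1<q_2<q_3<p$. Put $m=N^2$ and $A=m^\Omega$, where $\Omega$ is a large constant.

**Step 1: a spike of polynomial size.** We claim that
$$\pi:=\mathbb P\Big(\max_{s\le t\le m}\|\Pi_{t,s}\|\ge A\Big)\ge A^{-q_2}.$$
Suppose not. Cut $\Pi_m$ each time the product since the previous cut reaches norm $A$. Each completed piece has conditional $q_1$-th moment at most $A^{q_1}(m^{q_1}\pi+Ce^{-cm})\le1/2$. Hence $\mathbb E\|\Pi_m\|^{q_1}\le2A^{q_1}$. Submultiplicativity then gives $\phi(q_1)<1/N$, a contradiction.

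Extend $M_t^{(d)}$ to $H$ by the identity. If $d\ge N^C$, then $\sum_{t\le m}\|M_t-M_t^{(d)}\|\le1/A$ outside an event of probability $A^{-q_2}/2$. On this good event, telescoping shows that $\max\|\Pi_{t,s}^{(d)}\|<A/2$ implies $\max\|\Pi_{t,s}\|<A$. So in dimension $d$ the level $A/2$ is reached with probability at least $A^{-q_2}/2$.

We work in dimension $d$ from now on. By (3.3) and Gaussian tail bounds, $\max\|\Pi_{t,s}\|\le Cm^4\max Y(s,t)$ outside an event of probability $Ce^{-cm}$. A union bound and (4.2) give $m'\le m$ such that, with $A'=A/m^6$,
$$\mathbb P(\rho_{m'}\ge A')\ge A'^{-q_3}\quad\text{for all }v\ne0.\tag{8.1}$$

**Step 2: repeated attempts.** Choose $\sigma>0$ with $q_3(1/p+3\sigma)<1-2\sigma$, and put $n=\lceil A^{1/\sigma}\rceil$. Iterate (8.1). From any state, $\rho_t$ is multiplied by at least $n^{1/p+2\sigma}$ within $n^\sigma$ steps, with probability at least $n^{-1+2\sigma}$.

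Divide $[0,n]$ into at least $n^{1-\sigma}/2$ such attempts. By Lemma 8.1 and Markov's inequality, with probability $1-O(n^{-\sigma/2})$ at least half of them start with $\rho_t\ge n^{-1/p-\sigma}$. The probability that this happens and all those attempts fail is at most $\exp(-n^\sigma/4)$.

Let $\tau$ be the first time that $\rho_t\ge n^\sigma$, capped at $n$. Then $\rho_\tau\ge n^\sigma$ with probability $1-o(1)$. Cauchy–Schwarz and Lemma 8.1 on the complementary event give, uniformly in $v$,
$$\mathbb E\rho_\tau^{-1/\log n}\le e^{-\sigma}+o(1)\le e^{-\sigma/2}.$$
Restart at $\tau$ and repeat. This produces times $\tau_j\le jn$. By Borel–Cantelli, $\rho_{\tau_j}\ge e^{cj}$ for all large $j$. By Lemma 8.1 and Borel–Cantelli again, $\rho_t\ge e^{-\sqrt j}\rho_{\tau_j}$ on $[\tau_j,\tau_{j+1}]$ for all large $j$. The growth rate is therefore at least $c/n\ge N^{-C}$. ∎

*Proof of Theorem 2.1.* (1) Given the first $d$ coordinates of $x_t$, the conditional mean of $M_t$ is block diagonal with first block $M_t^{(d)}$. Jensen's inequality gives $a_n^{(d)}(p)\le a_n(p)$.

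Let $\gamma=\gamma_c+(\log d)^{-2-\nu}$. Theorem 3.3(a) and Proposition 3.4 provide $N$ with $\log N/\log d\to\infty$ and $\mathcal A_N(p)\le CN^{2-p}$. For some $1\le n\le N$ we therefore have
$$\mathbb E\|\Pi_n^{(d)}\|^p\le\lambda_d^{-p}a_n^{(d)}(p)\le C\lambda_d^{-p}N^{1-p}<1.$$
By submultiplicativity, these moments decay exponentially. By (4.9), which also holds in dimension $d$, the same is true for every smaller step size. Borel–Cantelli gives almost sure exponential decay.

(2) Theorem 3.3(b) and Proposition 3.4 give $\phi(q_1;\gamma,0)\ge1/N$ throughout the stated range, with $N\to\infty$ and $\log N=o(\log d)$. Apply Proposition 3.5. ∎
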